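# I.C.A.: a sharp condition on skewness for the close-to-Gaussian infomax cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expanding the infomax criterion around the Gaussian gives a cost made of a log-determinant and of the squared skewnesses of the outputs. We ask for which sources its global maximum still performs separation. For a real, noiseless, square mixture with at most one unskewed source, it does so in every dimension when the squared skewnesses of the sources differ by less than 6.580… This constant is optimal for every number N ≥ 2 of sources. The result follows from a sharp extension of Comon's third-order contrast inequality to correlated outputs.

## 1. Introduction

Blind Source Separation (BSS) can be performed by maximizing mutual information [1, 2]. In [3], Nadal and Parga expanded this criterion for outputs close to Gaussian, and obtained a cost involving third-order cumulants. They expected some of its fixed points to be spurious, and gave conditions on cross-cumulants which guarantee separation. Their expansion also raises an earlier question: does the truncated cost have the right *maximum*, and how far from Gaussian does this remain true?

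For whitened outputs the answer is Comon's theorem [4]: the sum of the squared output skewnesses is largest at separation. The cost of [3], however, imposes no whitening. It only penalizes correlations through a determinant, so several outputs may gain by following the same source. Related expansions without whitening were used by Amari, Cichocki and Yang [5], and Cardoso [6] discussed the balance between decorrelation and non-Gaussianity. The local stability of infomax rules is treated in [7] and, recently, in [8]. Recent work on cross-cumulant conditions [9] assumes whitening. We know of no global guarantee for the truncated cost without it.

Here we determine the optimal exchange rate between correlation and skewness. It does not depend on the dimension, and it gives a sharp condition for the cost of [3] to be a contrast.

## 2. The close-to-Gaussian cost

### 2.1. Notation

The data are $\mathbf S=\mathbf M\boldsymbol\sigma$, where $\mathbf M$ is a real invertible $N\times N$ matrix. The sources $\sigma_a$ are independent and centered, with unit variance and finite skewness $\kappa_a=\langle\sigma_a^3\rangle_c$. The outputs are $\mathbf h=\mathbf J\mathbf S=A\boldsymbol\sigma$, where $A=\mathbf{JM}$ is invertible.

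As in [3], each output has unit variance, so the rows of $A$ are unit vectors. The correlation matrix of the outputs is $\Gamma=AA^T$, and their skewnesses are $\lambda_i=\sum_a\kappa_aA_{ia}^3$. Up to a constant, the cost (11) of [3] is

$$\mathcal E(A)=\ln|\det A|+\frac16\sum_i\lambda_i^2 .\tag{1}$$

We call $A$ *separating* if it is a signed permutation. All separating matrices have the same cost $\mathcal E(I)$.

### 2.2. Two outputs on the same source

For $1/2<p<1$, let $A_p$ be the identity matrix with its first $2\times2$ block replaced by

$$\begin{pmatrix}\sqrt p&\sqrt{1-p}\\ \sqrt p&-\sqrt{1-p}\end{pmatrix}.$$

Then

$$\ln\frac1{\det\Gamma}=\psi(p):=-\ln[4p(1-p)],\qquad \sum_i\lambda_i^2-\sum_a\kappa_a^2=\kappa_1^2(2p^3-1)-\kappa_2^2\,[1-2(1-p)^3].\tag{2}$$

This suggests the constant

$$\beta=\min_{2^{-1/3}<p<1}\frac{\psi(p)}{2p^3-1}=2.1933\ldots\tag{3}$$

To locate the minimum, put

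$$B(p)=\frac{\psi'(p)}{6p^2}=\frac{2p-1}{6p^3(1-p)}.$$

This function increases from $0$ to $\infty$ on $(1/2,1)$, since $(\ln B)'=\frac1{p-1/2}+\frac1{1-p}-\frac3p>8-6$. The derivative of the ratio in (3) has the sign of $B(p)(2p^3-1)-\psi(p)$. This expression is increasing, and it changes sign between $0.9178$ and $0.9179$. Hence the minimizer $u$ is unique, and

$$0.9178<u<0.9179,\qquad \beta=B(u),\qquad 2.191<\beta<2.194 .\tag{4}$$

## 3. BSS from a condition on the skewnesses

Define the spread of the sources by

$$\Delta=\max_a\kappa_a^2-\min_a\kappa_a^2 .$$

The main result says that no arrangement of outputs, in any dimension, does better than the example of Section 2.2.

**Theorem 1** *For every $N$, all real $\kappa_a$, and every invertible $A$ with unit rows,*

$$\sum_i\lambda_i^2\ \le\ \sum_a\kappa_a^2+\frac{\Delta}{\beta}\,\ln\frac1{\det\Gamma}.\tag{5}$$

*For each $N\ge2$, the constant $1/\beta$ is the smallest possible.*

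For $\Gamma=I$ this is Comon's inequality. The constant is optimal because, by (2), equality holds for $A=A_u$ when $\kappa_1^2=\Delta$ and $\kappa_2=0$. The inequality is proved in Section 4.

**Theorem 2** *Let $N\ge2$, and assume that at most one $\kappa_a$ is zero.*

- *(i) If $\Delta<3\beta=6.580\ldots$, the global maximizers of (1) are exactly the separating matrices.*
- *(ii) If $\max_a\kappa_a^2>3\beta+1.84\min_a\kappa_a^2$, no global maximizer of (1) is separating.*

*In particular, if one source is unskewed, the transition occurs exactly at $\max_a|\kappa_a|=\sqrt{3\beta}=2.565\ldots$*

*Proof.* (i) Hadamard's inequality gives $\det\Gamma\le1$, with equality only for orthogonal $A$. By (5),

$$\mathcal E(I)-\mathcal E(A)\ge\Big(\frac12-\frac\Delta{6\beta}\Big)\ln\frac1{\det\Gamma}.$$

A maximizer is therefore orthogonal, and has $\sum_i\lambda_i^2=\sum_a\kappa_a^2$. By Cauchy–Schwarz, $\sum_i\lambda_i^2\le\sum_a\kappa_a^2\sum_iA_{ia}^4$. So every column with $\kappa_a\neq0$ is a signed coordinate vector, and the remaining column, if any, is one too.

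(ii) Label the sources so that $\kappa_1^2$ is largest and $\kappa_2^2$ smallest. By (2) and (3),

$$6[\mathcal E(A_u)-\mathcal E(I)]\ge(\kappa_1^2-3\beta)(2u^3-1)-\kappa_2^2 .$$

This is positive, since $2u^3-1>0.546$. ∎

Remark: the sources need not be close to Gaussian. Arbitrarily large skewnesses are allowed in (i), provided that their squares are close to each other. Replacing $1/6$ in (1) by any weight $w>0$ amounts to rescaling the $\kappa_a$, and the condition in (i) becomes $\Delta<\beta/(2w)$. For the weight $1/12$ of the usual negentropy expansion, this is $\Delta<13.16\ldots$

A stability analysis at separation cannot detect this transition. The next statement shows this, and also exhibits stable spurious solutions of the fixed point equations of [3].

**Proposition 3** *Let $N\ge2$, and assume that at most one $\kappa_a$ is zero.*

- *(i) The separating matrices are nondegenerate local maxima of (1), whatever the value of $\Delta$.*
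- *(ii) If $\kappa_2=0$ and $\kappa_1^2>432/125$, then $A_p$ is a nondegenerate local maximum for some $p>5/6$. A non-separating local maximum persists for small $\kappa_2\ne0$.*

*Proof.* Let $A$ be block diagonal. Add a perturbation $\Xi$ supported outside the blocks, and renormalize the rows. To second order, the change in $\mathcal E$ is

$$-\tfrac12\operatorname{tr}\big[(A^{-1}\Xi)^2\big]-\tfrac12\sum_{i,a}(1+\lambda_i^2)\,\Xi_{ia}^2 .\tag{6}$$

At this order there is no coupling with perturbations inside the blocks. The form (6) splits over pairs of blocks. For two blocks $a,b$ of size one, it is negative definite as soon as $(1+\kappa_a^2)(1+\kappa_b^2)>1$. This gives (i).

For (ii), write the rows of the first block as $(\cos\phi_1,\sin\phi_1)$ and $(\cos\phi_2,-\sin\phi_2)$. They contribute

$$\ln\sin(\phi_1+\phi_2)+\frac{\kappa_1^2}{6}(\cos^6\phi_1+\cos^6\phi_2).$$

The point $\phi_1=\phi_2$, $\cos^2\phi_1=p$, is critical when $3B(p)=\kappa_1^2$. Since $3B(5/6)=432/125$, the solution has $p>5/6$. There $(\cos^6)''=6p^2(5-6p)<0$, so the Hessian inside the block is negative definite.

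Moreover $1+\lambda_1^2=1+\lambda_2^2=1/[2(1-p)]$, which is the squared operator norm of the inverse of the block. Hence (6) is negative definite between this block and any source with $\kappa_a\neq0$. Persistence follows from the implicit function theorem. ∎

As an illustration, mix a symmetric source with an exponential one ($\kappa^2=4$). The global maximum separates, but there is a stable spurious fixed point. With a $\chi^2_1$ source ($\kappa^2=8$) in place of the exponential one, the global maximum itself fails to separate.

## 4. Proof of Theorem 1

If $\Delta=0$, then $\lambda_i^2\le\kappa_1^2$ for every $i$, and (5) is immediate. Otherwise, by homogeneity, we take $\Delta=1$ and write

$$\kappa_a^2=K+x_a,\qquad K\ge0,\quad 0\le x_a\le1 .$$

For a unit vector $v$, set

$$T(v)=\sum_a\kappa_av_a^3,\qquad U(v)=K+0.39\sum_ax_av_a^2,\qquad Z(v)=\sum_av_a^2e^{-2x_a}.$$

We say that $v$ *follows* source $a$ if $v_a^2\ge0.8$.

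The proof has two ingredients. The first is Hadamard's inequality with weighted columns, a device familiar from optimal design [10]. It suffices when no source is followed by two outputs. The second is an operation which removes such pairs, and it is there that $\beta$ is sharp. All decimal bounds below are rounded in the safe direction, using (4).

### 4.1. One output

**Lemma 4** *For every unit vector $v$:*

- *(i) $\beta[U(v)-K]+\ln Z(v)\le0$;*
- *(ii) $\beta[T(v)^2-K]+\ln Z(v)\le\zeta$, where $\zeta=(\beta-2)x_a$ if $v$ follows source $a$, and $\zeta=0$ if it follows none.*

*Proof.* Put $\theta=1-e^{-2}$. On $[0,1]$ one has $e^{-2x}\le1-\theta x$. Since $\theta>0.39\beta$, (i) follows.

For (ii), let $p=v_1^2$ be the largest squared entry, and let $x=x_1$. The case $p=1$ is an equality, and by continuity we may take $x>0$. Define

$$m=\sum_{a\ne1}v_a^4\le(1-p)\min(p,1-p),\qquad W=\sum_{a\neq1}x_av_a^2,\qquad e^{-t}=1-p+pe^{-2x}.$$

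Then $Z\le e^{-t}-\theta W$, so that $-\ln Z\ge t+\theta e^tW$. We prove below that

$$\alpha_1+\alpha_2\le1,\qquad\text{where}\quad \alpha_1=\frac{\beta xp^3}{t+\zeta},\quad \alpha_2=\frac{\beta me^{-t}}{\theta}.\tag{7}$$

Since $|T(v)|\le\sqrt{(K+x)p^3}+\sqrt{m[K(1-p)+W]}$, Cauchy–Schwarz with the weights $\alpha_1,\alpha_2$ then gives

$$\beta T(v)^2\le t+\zeta+\theta e^tW+K\Big[\frac{t+\zeta}{x}+\theta(1-p)e^t\Big].$$

The identity $e^{t-2x}=1-(1-p)(1-e^{-2x})e^t$ implies $t\le2x-\theta x(1-p)e^t$. The bracket is therefore at most $\beta$, which gives (ii).

It remains to check (7). We use $\beta/\theta<2.54$, and we write $\Phi(p)=-\ln(1-\theta p)$ for the value of $t$ at $x=1$.

*Case $p=1-\epsilon\ge0.8$.* As $t$ is concave in $x$,

$$t+\zeta\ge x[\Phi(p)+\beta-2]\ge x[\beta-\ln(1+6.39\epsilon)].$$

The function $\ln(1+6.39\epsilon)/\epsilon$ is convex. It lies below $\beta(3-5.54\epsilon)$ at $\epsilon=0$ and at $\epsilon=0.2$, hence also in between. Thus

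$$\alpha_1\le\frac{1-3\epsilon+3\epsilon^2}{1-3\epsilon+5.54\epsilon^2}\le1-2.54\epsilon^2\le1-\alpha_2 .$$

*Case $p<0.8$.* Fix $p$ and $m$, and use $t\in(0,\Phi(p)]$ as the variable. The derivative $x'(t)=1/[2(1-(1-p)e^t)]$ is convex. So is $x/t=\int_0^1x'(st)\,ds$, and hence so is $\alpha_1+\alpha_2$. It is enough to check the two endpoints.

At $t=0$ the sum is at most $1.1p^2+2.54m\le0.91$.

At $t=\Phi(p)$ it is at most $F_1(p)+F_2(p)$, where

$$F_1(p)=\frac{2.194\,p^3}{\Phi(p)},\qquad F_2(p)=2.54\,(1-p)\min(p,1-p)(1-\theta p).$$

The function $F_1$ increases on $(0,0.8]$. Indeed, with $z=\theta p<0.7$, one has $p\Phi'=z/(1-z)\le3(z+z^2/2)\le3\Phi$. For $p\le1/2$ we have $F_2\le2.54\,[4/27+(1-\theta)/8]<0.42$ and $F_1<0.485$. For $p\ge1/2$ the function $F_2$ decreases, and the following upper bounds finish the proof.

| interval | [0.5, 0.58] | [0.58, 0.67] | [0.67, 0.74] | [0.74, 0.78] | [0.78, 0.8] |
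|---|---|---|---|---|---|
| $F_1$ at right end | 0.615 | 0.763 | 0.871 | 0.928 | 0.955 |
| $F_2$ at left end | 0.361 | 0.224 | 0.117 | 0.062 | 0.041 |

∎

### 4.2. Two outputs

**Lemma 5** *Let $v,v'$ be linearly independent unit vectors which follow the same source. Their plane has an orthonormal basis $b,b'$ such that*

$$T(v)^2+T(v')^2\le T(b)^2+U(b')+C,\qquad C=-\frac1\beta\ln[1-(v\cdot v')^2].$$

*Proof.* Let the common source be source 1, and let $b$ be the normalized projection of $e_1$ on the plane. Complete it to an orthonormal basis by $b'$. Then $b'_1=0$, and $b=\sqrt q\,e_1+y$, where $y$ is orthogonal to $e_1$ and to $b'$. Put $r=|y|$, so that $q=1-r^2$.

Up to signs, the two vectors are $c_jb+s_jb'$ for $j=1,2$, with $c_j>0$ and $c_j^2+s_j^2=1$. Set

$$p_j=c_j^2,\qquad P=\frac{p_1+p_2}2=1-\varepsilon,\qquad d=\frac{|p_1-p_2|}2,\qquad D=p_1^3+p_2^3-1 .$$

The hypothesis reads $qp_j\ge0.8$. It implies

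$$0<\varepsilon\le0.2,\qquad D>0,\qquad r^2\le\frac{0.2-\varepsilon}{P}\le0.2,\qquad s_j^2+c_j^2r^2\le0.2 .$$

**Step 1: reduction to a scalar inequality.** We have $T(c_jb+s_jb')=c_j^3T(b)+\xi_j$, where

$$\xi_j=\sum_a\kappa_ab'_a\,\big(s_j^3b_a'^2+3c_js_j^2b'_ay_a+3c_j^2s_jy_a^2\big).$$

For any reals $\gamma_0,\gamma_1,\gamma_2$, the numbers $\gamma_0b_a'^2+3\gamma_1b'_ay_a+3\gamma_2y_a^2$ form the diagonal of the matrix

$$\gamma_0b'b'^T+\tfrac32\gamma_1(b'y^T+yb'^T)+3\gamma_2yy^T .$$

The squared Frobenius norm of this matrix is $\gamma_0^2+4.5r^2\gamma_1^2+9r^4\gamma_2^2$. With $S^2=\sum_a\kappa_a^2b_a'^2$, Cauchy–Schwarz therefore gives

$$\xi_1^2+\xi_2^2\le YS^2,\qquad (c_1^3\xi_1+c_2^3\xi_2)^2\le X^2S^2 .$$

Here

$$Y=\sum_js_j^2\,(s_j^4+4.5s_j^2c_j^2r^2+9c_j^4r^4),\qquad X^2=X_0^2+4.5r^2X_1^2+9r^4X_2^2,$$

$$X_0=\sum_jc_j^3s_j^3,\qquad X_1=\sum_jc_j^4s_j^2,\qquad X_2=\sum_jc_j^5s_j .$$

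Each term of $Y$ is at most $0.36s_j^2$. Writing $s_j^2=0.2z$, it is also at most $0.008\,z(9-13.5z+5.5z^2)<0.015$. We choose $\eta=3.6\min(\varepsilon,0.1)$, so that

$$\eta+Y\le\min(4.32\varepsilon,\ 0.39).\tag{8}$$

Expanding the squares and bounding the cross term, we get

$$T(v)^2+T(v')^2-T(b)^2\le H\,T(b)^2+(\eta+Y)S^2,\qquad H=D+X^2/\eta .\tag{9}$$

Next, $T(b)^2\le(K+1)\ell$, where

$$\ell=(q^{3/2}+r^3)^2\le1-qr^2(3-2r).$$

For $r^2\le0.2$ one has $q(1+2.5r^2)\ge1+r^2$ and $(3-2r)(1+r^2)\ge2.5$. Hence $\ell\le1/(1+2.5r^2)$.

It now suffices to prove

$$H\le(1+2.5r^2)\min(1-\eta-Y,\ C).\tag{10}$$

Indeed, the right side of (9) is then at most $C+K(1-\eta-Y)+(\eta+Y)S^2$. This is at most $C+U(b')$, by (8) and $S^2=K+\sum_ax_ab_a'^2$.

Write

$$H=D+X_0^2/\eta+r^2Q,\qquad Q=(4.5X_1^2+9r^2X_2^2)/\eta .$$

By concavity, $X_1\le2P^2\varepsilon$ and $\sum_jp_j^5(1-p_j)\le2P^5\varepsilon$. Thus $X_2^2\le4P^5\varepsilon$ in general, and $X_2^2\le2P^5\varepsilon$ when $s_1s_2\le0$. With the bound on $r^2$, this gives

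$$Q\le7.2P^4\varepsilon/\eta\ \text{ in general},\qquad Q\le3.6P^4\varepsilon/\eta\ \text{ if } s_1s_2\le0 .\tag{11}$$

**Step 2: the first bound in (10).** By convexity, $D\le(1-2\varepsilon)^3$.

If $\varepsilon\le0.1$, we use $X_0^2\le(2\varepsilon)^3$ to obtain

$$D+X_0^2/\eta\le1-6\varepsilon+14.3\varepsilon^2\le1-4.32\varepsilon .$$

Also $Q\le2(1-\varepsilon)^4\le2.5(1-4.32\varepsilon)$, by convexity and a check at $\varepsilon=0$ and $\varepsilon=0.1$.

If $\varepsilon\ge0.1$, then $D\le0.512$, $|X_0|\le0.128$ and $Q\le1.64$. So $H\le0.558+1.64r^2\le0.61(1+2.5r^2)$.

In both cases (8) gives the required bound.

**Step 3: the second bound in (10).** We have $e^{-\beta C}=(c_1s_2-c_2s_1)^2$, and this is at most $4P\varepsilon$ by Cauchy–Schwarz. Hence

$$C\ge\psi(P)/\beta .\tag{12}$$

We may assume $s_1s_2\le0$. To see this, start from opposite signs and change the sign of $s_2$. Put $\omega=c_1c_2|s_1s_2|$.

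- The quantity $e^{-\beta C}$ decreases by $4\omega$ from a value at most $4P\varepsilon$. So $C$ increases by at least $\omega/(\beta\varepsilon)\ge0.45\,\omega/\varepsilon$.
- The quantity $H$ increases by at most $(4\varepsilon^2+36r^4)\omega/\eta\le0.42\,\omega/\varepsilon$. For $\varepsilon\ge0.1$, this uses $r^2\le1/9$ and $\eta\ge1.8\varepsilon$.

The inequality for opposite signs therefore implies the one for equal signs.

We now use the definition of $\beta$. Set

$$\tau=2-1/u,\qquad f(p)=-\ln(1-\tau p)-\beta p^3 .$$

The relations $\beta=B(u)$ and $\psi(u)=\beta(2u^3-1)$ give

$$f'(u)=0,\qquad 2f(u)+\ln(1-\tau)=-\beta .$$

On $[0.8,1]$ one has $f'''>0$, so $[f(p)-f(u)]/(p-u)^2$ is increasing there. By (4), its value at $p=0.8$ exceeds $4.9$.

Hadamard's inequality for the two rows $(\sqrt{1-\tau}\,c_j,\ s_j)$ reads

$$(1-\tau)e^{-\beta C}\le(1-\tau p_1)(1-\tau p_2).$$

Taking logarithms, we obtain

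$$C\ \ge\ D+\frac1\beta\sum_j[f(p_j)-f(u)]\ \ge\ D+4.4\,[d^2+(P-u)^2].\tag{13}$$

As the signs are opposite, $|X_0|$ is the difference of the values of $[p(1-p)]^{3/2}$ at $p_1$ and $p_2$. The derivative of this function is at most $\min(\frac32\sqrt{1-p},\frac38)$ in absolute value. Integrating, and using the concavity of the square root, gives $|X_0|\le d\min(3\sqrt\varepsilon,\frac34)$. Thus $X_0^2/\eta\le2.5d^2$.

In view of (13), it remains to show that

$$r^2(Q-2.5C)\le4.4(P-u)^2 .$$

By (11), $Q\le1$ for $P\ge0.9$, and $Q\le0.82$ for $P\le0.9$. We apply (12) in four ranges.

- For $P\ge0.9$, we have $2.5C>1.16>Q$.
- For $0.86\le P\le0.9$, we have $2.5C>0.83>Q$.
- For $0.83\le P\le0.86$, the left side is at most $0.07\,(0.82-0.65)<0.012$.
- For $0.8\le P\le0.83$, it is at most $0.037\,(0.82-0.50)<0.012$.

In the last two ranges, $4.4(P-u)^2>0.014$. This proves (10). ∎

### 4.3. All outputs

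We mark each row of $A$ as active or passive, all rows being active at the start. Consider

$$\mathcal F=\frac1\beta\ln(\det A)^2+\sum_{\text{active }v}T(v)^2+\sum_{\text{passive }v}U(v).$$

Suppose that two active rows $v,v'$ follow the same source. Replace them by the vectors of Lemma 5, with $b$ active and $b'$ passive. This divides $(\det A)^2$ by $1-(v\cdot v')^2$, whatever the other rows are. By the lemma, $\mathcal F$ does not decrease.

Each replacement removes one active row. After finitely many of them, each source is followed by at most one active row. For the resulting matrix, Hadamard's inequality applied to $A\,\mathrm{diag}(e^{-x_a})$ gives

$$\ln(\det A)^2\le2\sum_ax_a+\sum_{\text{rows }v}\ln Z(v).$$

We apply Lemma 4 to each row. Since $\beta>2$, and each source contributes the term $(\beta-2)x_a$ at most once,

$$\beta\mathcal F\le2\sum_ax_a+N\beta K+(\beta-2)\sum_ax_a=\beta\sum_a\kappa_a^2 .$$

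The initial value of $\mathcal F$ was $\frac1\beta\ln\det\Gamma+\sum_i\lambda_i^2$. This proves (5). ∎

## 5. Conclusion

For a noiseless square mixture with at most one unskewed source, the close-to-Gaussian infomax cost is a contrast without any whitening, provided that the squared skewnesses differ by less than $3\beta$. This bound is optimal for every $N\ge2$. The extremal case is that of two outputs sharing a skewed source while an unskewed one is left aside.

Theorem 2 concerns global maxima and exact cumulants. Stable spurious fixed points appear earlier, as Proposition 3 shows. We have not proved that $432/125$ is the threshold for their appearance.
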